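# How Many More Sources Than Sensors? A 4/3 Power Law for EEG Source Localization

Claude

*Autonomous unpublished manuscript*

***Abstract*—The covariance of $M$ sensors has order $M^2$ entries, and sparse Bayesian learning (M-SBL) can identify that many uncorrelated sources when the covariance is known exactly. We determine what remains of this gain for EEG with finitely many snapshots. The setting is the concentric-sphere head model with $N$ cortical voxels, weak background brain activity and negligible sensor noise. For $M\gtrsim\sqrt N$, the number of snapshots needed for exact support recovery, optimized over all electrode placements and all estimators, is $\exp(\Theta(N^{3/2}/M^2))$ up to factors polynomial in $N$. Polynomially many snapshots therefore localize order $M^{4/3}(\log M)^{2/3}$ sources, and no more. The bound is attained by every stationary point of M-SBL when the electrodes lie on a mesh of great circles. Evenly spread electrodes resolve only $O(M)$ voxels.**

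***Index Terms*—Source localization, sparse Bayesian learning, EEG, sparse arrays, sample complexity**

## I. Introduction

Source localization from a sensor array is commonly posed as the recovery of the support set $S$ of nonzero rows of $\mathbf X$ in

$$\mathbf Y=\mathbf A\mathbf X+\mathbf E. \tag{1}$$

The known dictionary $\mathbf A$ has one column for each of $N$ candidate locations, $\mathbf Y$ holds $L$ snapshots from $M$ sensors, and $\mathbf E$ is noise. If the sources are uncorrelated, their number $k=|S|$ may exceed $M$.

Balkan, Kreutz-Delgado and Makeig [1] proved that M-SBL [2] recovers a support of any size from noiseless data, provided the active rows are exactly orthogonal and the outer products of the columns of $\mathbf A$ are linearly independent. The second condition allows $N$ to be about $M^2/2$. In their EEG example, this count calls for at least 142 sensors for 10000 cortical voxels. Independent sources become orthogonal only as $L\to\infty$. This leaves open how many sources a finite EEG recording can localize.

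Quadratic or nearly quadratic gains are known for nested far-field arrays [3] and for random or specially designed dictionaries [4]–[7], in several cases with finite $L$. Covariance methods have also been applied to EEG experimentally [8]. An EEG dictionary, however, is fixed by volume conduction, and only the electrode positions can be chosen. Sampling theory for MEG and EEG [9], [10] treats the reconstruction of the field itself. Instability arguments for elliptic inverse problems [11], [12] explain why sensor noise must be exponentially small. They do not locate the limit once it is that small, because whitening then removes the attenuation caused by the head.

In this paper, we find that limit. We prove matching upper and lower bounds whose exponent is

$$\log L\;\asymp\;N^{3/2}/M^2 .$$

Thus about $N^{3/4}$ electrodes are necessary and sufficient for polynomial $L$. This lies strictly between the count $N^{1/2}$ of [1] and the Nyquist count $N$. At $N\asymp M^2$ the rank condition of [1] can hold, but $L$ must be exponential in $M$.

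The exponent has a simple explanation. A ring of $p$ electrodes resolves the scale $1/p$ along the ring, but only within a strip of width $p^{-1/2}$. Two crossing rings resolve both directions, as in the Mills cross of radio astronomy [13]. Covering the cortex takes about $p^{1/2}$ rings, so $M\asymp p^{3/2}$ and $N\asymp p^2$.

The main difficulty is to show that no other placement does better. Bernstein inequalities for kernel sums on the sphere [14] depend on the separation of the centers, whereas our electrodes may cluster arbitrarily. We prove a growth bound that depends only on their number. It combines two classical tools: compression of multiplication operators to an interpolation quotient [15], and determinant bounds for resolvents [16].

Section II describes the model. Section III states and proves the recovery conditions, and Section IV concludes.

## II. Head Model and M-SBL

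The scalp is the unit sphere $\mathbb S\subset\mathbb R^3$, with normalized area measure $dx$ and $L^2$ norm $\|\cdot\|_2$. The head consists of finitely many concentric compartments with constant positive conductivities. The cortex is a sphere of radius $e^{-h}$ strictly inside the innermost compartment, and we label its points by $x\in\mathbb S$.

The voxels $x_1,\dots,x_N$ are at least $\kappa N^{-1/2}$ apart, and every point of $\mathbb S$ is within $\kappa^{-1}N^{-1/2}$ of a voxel. The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on the head and on $\kappa$. They may change from line to line. Area comparison shows that a cap of radius $r\in[C/\sqrt N,1]$ contains at least $cr^2N$ voxels, and that

$$\sum_{j\ne i}|x_j-x_i|^{-4}\le CN^2. \tag{2}$$

By reciprocity and separation of variables, a radial dipole at $x$ produces the potential $G(z\cdot x)$ at the scalp point $z$, where

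$$G(t)=\sum_{l\ge1}(2l+1)\lambda_lP_l(t),\qquad \lambda_l=\text{const}\cdot\frac{l\,e^{-hl}}{\Phi_l'(1)}. \tag{3}$$

Here $P_l$ is the Legendre polynomial, and $\Phi_l$ is the radial factor of the degree-$l$ solution of the conductivity equation, equal to $r^l$ in the innermost compartment. We have $\Phi_l'(1)\neq0$ because a solution with no boundary current is constant.

Dot products of complex vectors are bilinear. We write $\mathcal E_b\subset\mathbb C$ for the closed filled ellipse with foci $\pm1$ and semiaxes $\cosh b$ and $\sinh b$.

**Lemma 1.** We have $|\lambda_l|\ge ce^{-hl}$. In suitable units,

$$G(t)=\int_{[0,1]}\big(\cosh(h+\tau)-t\big)^{-3/2}d\nu(\tau)+G_0(t), \tag{4}$$

where $\nu$ is a finite signed measure with $\nu(\{0\})=1$, and $G_0$ is a uniform limit of polynomials on $\mathcal E_{h+\eta}$ for some $\eta>0$.

*Proof.* In compartment $j$, write $\Phi_l=\alpha_jr^l+\alpha_j'r^{-l-1}$, with $(\alpha_1,\alpha_1')=(1,0)$. Let $\varrho_j$ be the ratio of inner to outer conductivity at the interface of radius $r_j$. Continuity of potential and current gives

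$$\begin{aligned}(2l+1)\alpha_{j+1}&=(l+1+\varrho_jl)\alpha_j+(l+1)(1-\varrho_j)r_j^{-2l-1}\alpha_j',\\(2l+1)\alpha_{j+1}'&=l(1-\varrho_j)r_j^{2l+1}\alpha_j+(l+\varrho_j(l+1))\alpha_j'.\end{aligned}$$

By induction, $\alpha_j=O(1)$ and $\alpha'_{j+1}=O(r_j^{2l+1})$. Hence, for some $\eta\in(0,1/2]$,

$$e^{hl}\lambda_l=\text{const}\cdot\prod_j\frac{2l+1}{l+1+\varrho_jl}+O(e^{-2\eta l}).$$

Since no $\lambda_l$ vanishes, the lower bound follows.

With $a=1/(1+\varrho_j)$, the $j$th factor equals $2a\big(1+(\tfrac12-a)\int_0^\infty e^{-(l+a)\tau}d\tau\big)$. The product is therefore the Laplace transform of a finite measure with a nonzero atom at $0$. Restricting this measure to $[0,1]$ changes its transform by $O(e^{-l})$. Finally, $\sum_{l\ge0}(2l+1)e^{-bl}P_l(t)$ is a positive multiple of $(\cosh b-t)^{-3/2}$, and $|P_l|\le e^{bl}$ on $\mathcal E_b$. This gives (4). □

Let $z_1,\dots,z_M\in\mathbb S$ be distinct electrodes, with $z_M$ as reference. The dictionary has columns $\mathbf a(x_i)$, where

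$$\mathbf a(x)=\big(G(z_m\cdot x)-G(z_M\cdot x)\big)_{m<M}.$$

The sources are independent zero-mean Gaussian variables with variances $\gamma_i$. The noise is the sum of diffuse cortical background activity, as in the random dipole model [17], and sensor noise. The snapshots are thus independent $\mathcal N(0,\Sigma_\gamma)$ vectors, with

$$\Sigma_\gamma=\mathbf A\,\mathrm{diag}(\gamma)\mathbf A^T+\Sigma_e,\qquad \Sigma_e=\beta\int\mathbf a(x)\mathbf a(x)^Tdx+\sigma^2\mathbf I .$$

The levels $0<\beta\le1$ and $\sigma\ge0$ are known. With $\hat\Sigma=\mathbf Y\mathbf Y^T/L$, M-SBL minimizes

$$\mathcal L(\gamma)=\log\det\Sigma_\gamma+\mathrm{tr}(\Sigma_\gamma^{-1}\hat\Sigma),\qquad\gamma\ge0. \tag{5}$$

A point $\gamma^*\ge0$ is *stationary* if $\partial_i\mathcal L(\gamma^*)\ge0$ for all $i$, with equality when $\gamma_i^*>0$.

A spatial filter $\mathbf w\in\mathbb C^{M-1}$ has the cortical response

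$$f_{\mathbf w}(x)=\mathbf w^T\mathbf a(x)=\sum_{m=1}^Mw_mG(z_m\cdot x),\qquad w_M=-\sum_{m<M}w_m.$$

On the quadric $z\cdot z=1$, any polynomial $U$ is a finite sum of homogeneous harmonic polynomials $U_l$. The Funk–Hecke formula gives $\sum_mw_mU(z_m)=\int f_{\mathbf w}\sum_{l\ge1}\lambda_l^{-1}U_l\,dx$. Therefore

$$\Big|\sum_{m=1}^Mw_mU(z_m)\Big|\le C\|f_{\mathbf w}\|_2\Big(\sum_le^{2hl}\|U_l\|_2^2\Big)^{1/2}. \tag{6}$$

In particular, $f_{\mathbf w}=0$ forces $\mathbf w=0$, so $\Sigma_e$ is positive definite.

## III. Analysis

### A. Local Minima

As in [1], we test stationarity in the direction of the true covariance. The following version allows a sampling error.

**Lemma 2.** Let $\Sigma=\Sigma_\gamma$ be the true covariance and $\Xi=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-\mathbf I$. If $\|\Xi\|_F\le\varepsilon\le1/4$, then every stationary point satisfies

$$-2\varepsilon\Sigma\preceq\Sigma_{\gamma^*}-\Sigma\preceq2\varepsilon\Sigma.$$

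*Proof.* Put $H=\Sigma^{1/2}\Sigma_{\gamma^*}^{-1}\Sigma^{1/2}-\mathbf I$. Then

$$0\le\nabla\mathcal L(\gamma^*)\cdot(\gamma-\gamma^*)=-\|H\|_F^2-\mathrm{tr}\big((H+H^2)\Xi\big).$$

Thus $\|H\|_F\le\varepsilon/(1-\varepsilon)\le4\varepsilon/3$, and so $\|(\mathbf I+H)^{-1}-\mathbf I\|\le2\varepsilon$. □

### B. Exact Support Recovery Conditions

**Definition.** A vector $\gamma$ is *admissible* if every $\gamma_i$ lies in $\{0\}\cup[1,3]$. Its support $S$ may have any size. An estimator *localizes the sources* if it returns $S$ with probability at least $3/4$ for every admissible $\gamma$.

**Definition.** The *ring mesh* with parameters $(R,p)$ has, for each of the three coordinate axes, $R$ great circles through that axis at angular spacing $\pi/R$. Each circle carries $5p$ equally spaced electrodes.

**Theorem 1.** There is a constant $C_0$ for which the following hold.

(i) Let $\sqrt N\le M\le N$ and $\sigma\ge0$. For every placement of $M$ electrodes, every estimator that localizes the sources needs

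$$L\ge c\,\beta^2N^{-7}\exp\!\big(cN^{3/2}/M^2\big). \tag{7}$$

This remains true if $k$ is known.

(ii) Let $C_0\sqrt N\le M\le N$ and $\sigma\le e^{-C_0\sqrt N}$. There is a ring mesh with at most $M$ electrodes such that, for every admissible $\gamma$, with probability at least

$$1-CL^{-1}N^6\exp\!\big(CN^{3/2}/M^2\big), \tag{8}$$

every stationary point of (5) satisfies $\|\gamma^*-\gamma\|_\infty\le1/4$. In particular, $S=\{i:\gamma_i^*>1/2\}$.

**Corollary.** Let $N$ be large, $N^{20}\le L\le e^{c\sqrt N}$, $\beta\ge1/L$ and $\sigma\le e^{-C_0\sqrt N}$. The least number of electrodes with which the sources can be localized is

$$M\asymp N^{3/4}\big/\sqrt{\log L}.$$

The corollary follows by solving (7) and (8) for $M$. Fewer than $\sqrt N$ electrodes are excluded by applying (7) after adding electrodes.

**Theorem 2.** If the electrodes are at least $\kappa M^{-1/2}$ apart, then localizing the sources needs

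$$L\ge c\,\beta^2N^{-2}\exp\!\big(c\sqrt N-C\sqrt M\big).$$

### C. Necessity

The next lemma is the main step. It shows that, for any placement, there is a cortical point near which all filter responses are analytic, with polynomial bounds, at the scale $M^{-2/3}$.

**Lemma 3.** There is $\delta_0>0$ with the following property. For any $M$ electrodes and any $0<\delta\le\delta_0$, there is $x_*\in\mathbb S$ such that

$$|f_{\mathbf w}(x)|\le C\delta^{-2}\exp(CM\delta^{3/2})\,\|f_{\mathbf w}\|_2 \tag{9}$$

for all $\mathbf w$ and all $x\in\mathbb C^3$ with $|x-x_*|\le\delta$.

*Proof. Step 1: a Hilbert norm on electrode values.* Put $h'=h+\delta$ and

$$\mathcal T=\{u\cosh h'+\mathrm iv\sinh h':u,v\in\mathbb R^3\text{ orthonormal}\}.$$

This set lies on the quadric $z\cdot z=1$, and its convex hull $\mathcal K$ contains $\mathbb S$. For $z\in\mathcal K$ and $x\in\mathbb S$ we have $z\cdot x\in\mathcal E_{h'}$. Let $\|\cdot\|_{\mathcal T}$ be the $L^2$ norm for the rotation-invariant probability measure on $\mathcal T$.

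By Schur's lemma, harmonics of different degrees are orthogonal on $\mathcal T$, and on each degree $\|\cdot\|_{\mathcal T}$ is a multiple of $\|\cdot\|_2$. The addition formula at $(z,\bar z)$, where $z\cdot\bar z=\cosh2h'$, identifies the multiple. This gives the classical Gutzmer formula

$$\|U\|_{\mathcal T}^2=\sum_lP_l(\cosh2h')\|U_l\|_2^2\ \ge\ \sum_l\frac{e^{2h'l}}{2l+1}\|U_l\|_2^2. \tag{10}$$

The inequality holds because $P_l(\cosh t)$ is a positive combination of exponentials whose leading term is $\binom{2l}{l}4^{-l}e^{lt}$.

Give $\mathbb C^M$ the quotient norm

$$\|\mathbf v\|=\inf\{\|U\|_{\mathcal T}:U\text{ a polynomial},\ U(z_m)=v_m\text{ for all }m\}.$$

By (10), evaluations on $\mathbb S$ are bounded, so this is a Hilbert norm. All operator norms and singular values in this proof refer to it. The all-ones vector has $\|\mathbf 1\|\le1$. Since $(2l+1)e^{-2\delta l}\le C/\delta$, (6) and (10) give

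$$\Big|\sum_mw_mv_m\Big|\le C\delta^{-1/2}\|f_{\mathbf w}\|_2\|\mathbf v\|. \tag{11}$$

If $F$ is a uniform limit of polynomials on $\mathcal K$, write $[F]=\mathrm{diag}(F(z_m))$. Whenever $U$ interpolates $\mathbf v$,

$$\|[F]\mathbf v\|\le\|FU\|_{\mathcal T},\qquad\text{and hence}\qquad\|[F]\|\le\sup_{\mathcal T}|F|. \tag{12}$$

*Step 2: the choice of $x_*$.* For $x\in\mathbb S$, let $W_x(z)=\cosh(h'+\delta)-z\cdot x$. Its negative powers have power series in $z\cdot x$ that converge uniformly on $\mathcal K$.

Fix $z\in\mathcal T$, and let $(y_1,y_2,y_3)$ be the coordinates of $x$ in the frame $(u,v,u\times v)$. Then $|W_x(z)|\ge c(\delta+1-y_1+|y_2|)$ and $1-y_1\ge y_3^2/2$. Separating the regions $y_1\le1/2$ and $y_1>1/2$ gives

$$\int|W_x(z)|^{-3}dx\le C+C\iint_{\mathbb R^2}\frac{dy_2\,dy_3}{(\delta+y_3^2+|y_2|)^3}\le C\delta^{-3/2}.$$

Represent an orthonormal basis of $\mathbb C^M$ by polynomials $U^{(j)}$ with $\|U^{(j)}\|_{\mathcal T}^2\le2$. By (12) and Fubini's theorem,

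$$\int\big\|[W_x^{-3/2}]\big\|_{\rm HS}^2\,dx\le\sum_{j=1}^M\int\big\|W_x^{-3/2}U^{(j)}\big\|_{\mathcal T}^2\,dx\le CM\delta^{-3/2}.$$

Choose $x_*$ at which the integrand on the left is at most its mean, and put $W=[W_{x_*}]$. With $\|\cdot\|_1$ denoting the trace norm,

$$\|W^{-1}\|\le C/\delta,\qquad\|W^{-3}\|_1\le CM\delta^{-3/2}. \tag{13}$$

*Step 3: a resolvent bound.* Let $x\in\mathbb C^3$ with $|x-x_*|\le\delta$, and put $Z=[z\cdot x]$. We claim that, for all real $t\ge\cosh h$,

$$\|(t-Z)^{-1}\|\le\frac{C\exp(CM\delta^{3/2})}{\delta+t-\cosh h}. \tag{14}$$

By (12), $\|Z\|\le\cosh h+C_1\delta$ for a constant $C_1$. If $t\ge\cosh h+2C_1\delta$, the Neumann series proves (14).

For the remaining $t$, (12) gives $\|W-(t-Z)\|\le C\delta$. Write $t-Z=W(\mathbf I-T)$. All these matrices commute, so (13) yields

$$\|T\|\le C,\qquad\|T^3\|_1\le CM\delta^{3/2}.$$

The electrodes are real, so the diagonal entries of $W$ are at least $\cosh h-1$. The eigenvalues of $T$ are therefore $O(\delta)$, and $|\det(\mathbf I-T^3)|\ge\exp(-CM\delta^3)$ if $\delta_0$ is small. The singular values satisfy $s_j(\mathbf I-T^3)\le1+s_j(T^3)$. Hence

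$$\|(\mathbf I-T^3)^{-1}\|=\frac{\prod_{j<M}s_j(\mathbf I-T^3)}{|\det(\mathbf I-T^3)|}\le\exp(CM\delta^{3/2}).$$

Since $(t-Z)^{-1}=W^{-1}(\mathbf I+T+T^2)(\mathbf I-T^3)^{-1}$, this proves (14).

*Step 4: conclusion.* Insert (14) in the identity

$$(t-Z)^{-3/2}=\frac2\pi\int_0^\infty s^{-1/2}(t+s-Z)^{-2}ds .$$

This bounds $\|(t-Z)^{-3/2}\|$ by $C\delta^{-3/2}\exp(CM\delta^{3/2})$ for all $t\ge\cosh h$. For small $\delta_0$ we have $z\cdot x\in\mathcal E_{h+\eta}$ on $\mathcal K$, so $\|G_0(Z)\|\le C$. By (4), $\|G(Z)\|\le C\delta^{-3/2}\exp(CM\delta^{3/2})$. Applying (11) to $\mathbf v=G(Z)\mathbf 1$ gives (9). □

We now turn analyticity into indistinguishability by a dimension count, in the spirit of [11].

**Lemma 4.** Let $0<\delta\le\delta_0$, $B\ge1$ and $x_*\in\mathbb S$. Suppose that $|f_{\mathbf w}(x)|^2\le B\,\mathbf w^T\Sigma_e\mathbf w$ for all real $\mathbf w$ and all complex $x$ with $|x-x_*|\le\delta$. Then localizing the sources, even with known $k$, needs

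$$L\ge c\,(MN^2B^2)^{-1}e^{c\delta\sqrt N}.$$

*Proof.* We may assume that $\delta\sqrt N$ is large, since $L\ge1$. Take an orthonormal frame $(e_1,e_2,x_*)$ and use the chart

$$x(u)=u_1e_1+u_2e_2+\sqrt{1-u_1^2-u_2^2}\;x_*.$$

It is holomorphic for complex $|u|\le\delta/2$, and there $|x(u)-x_*|\le\delta$.

The real cap $|u|\le\delta/6$ contains two disjoint groups of voxels, each with more than $J(J+1)/2$ members, for some integer $J\ge c\delta\sqrt N$. The groups therefore support nonzero real vectors $v'$ and $v''$ that annihilate all polynomials in $u$ of degree less than $J$. Normalize them so that $\|v'\|_\infty=v'_{i'}=1$ and $\|v''\|_\infty=v''_{i''}=1$.

Let $\gamma^\circ$ equal $2$ on both groups except at $i'$ and $i''$, and $0$ elsewhere. Then $\gamma'=\gamma^\circ+v'$ and $\gamma''=\gamma^\circ+v''$ are admissible. Their supports are different and have the same size.

By Cauchy's estimates, on the real cap $f_{\mathbf w}^2$ differs from its Taylor polynomial of degree $J-1$ by at most $2\cdot3^{-J}B\,\mathbf w^T\Sigma_e\mathbf w$. Thus

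$$|\mathbf w^T(\Sigma_{\gamma'}-\Sigma_{\gamma''})\mathbf w|=\Big|\sum_i(v_i'-v_i'')f_{\mathbf w}(x_i)^2\Big|\le\varepsilon\,\mathbf w^T\Sigma_{\gamma''}\mathbf w,$$

where $\varepsilon=2NB\,3^{-J}$.

If $\varepsilon\le1/2$, the Kullback–Leibler divergence between the two laws of $\mathbf Y$ is at most $LM\varepsilon^2/2$. Localization requires their total variation distance to be at least $1/2$, so Pinsker's inequality gives $L\ge1/(M\varepsilon^2)$. If $\varepsilon>1/2$, then $L\ge1\ge1/(4M\varepsilon^2)$. □

*Proof of Theorem 1(i).* Since $\mathbf w^T\Sigma_e\mathbf w\ge\beta\|f_{\mathbf w}\|_2^2$, Lemma 3 allows $B=C\beta^{-1}\delta^{-4}\exp(CM\delta^{3/2})$ in Lemma 4. Take $\delta=\delta_1N/M^2$, with $\delta_1$ a small constant. Then

$$c\delta\sqrt N-CM\delta^{3/2}=(c\delta_1-C\delta_1^{3/2})\,N^{3/2}/M^2,$$

and the coefficient is positive. If $\delta\sqrt N\ge1$, then $MN^2\delta^{-8}\le N^7$, which gives (7). Otherwise $N^{3/2}/M^2$ is bounded, and (7) follows from $L\ge1$. □

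*Proof of Theorem 2.* Given $\mathbf w$, let $m\le M$ maximize $|w_m|$. Let $\theta$ be the angle between $z$ and $z_m$. For an integer $D$, the function

$$U(z)=\left(\frac{\sin(D\theta/2)}{D\sin(\theta/2)}\right)^4$$

is a polynomial of degree at most $2D$. It satisfies $U(z_m)=1$ and $0\le U(z)\le\min\{1,16(D|z-z_m|)^{-4}\}$.

For $D=\lceil C\sqrt M\rceil$, the analogue of (2) for the electrodes gives $\sum_{j\ne m}U(z_j)\le1/2$. Then (6) yields $|w_m|\le Ce^{2hD}\|f_{\mathbf w}\|_2$. As $G$ is bounded near $[-1,1]$, Lemma 4 applies with $\delta=\delta_0$ and $B=e^{C\sqrt M}/\beta$. □

### D. Sufficiency

We first describe the responses available from one ring. Let $\theta$ and $\varphi$ be latitude and longitude with the ring as equator, and let its electrodes have longitudes $\varphi_m=2\pi m/(5p)$. Define

$$\zeta(x)=\frac{e^h\cos\theta\,e^{\mathrm i\varphi}}{\cosh h+\sqrt{\sinh^2h+\sin^2\theta}}.$$

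This function is smooth on $\mathbb S$. It satisfies $|\zeta|\le1$, with equality on the ring, and

$$\cos\theta\,e^{\mathrm i\varphi}=\frac{2e^{-h}\cosh h\;\zeta}{1+e^{-2h}|\zeta|^2}. \tag{15}$$

Write $(1-\xi)^{-3/2}=\sum_jb_j\xi^j$, so that $b_j/b_{j-1}=1+1/(2j)$ and $1\le b_j\le j+1$. For $p/2\le l\le2p$, put

$$f_l(x)=\frac{e^{hl}}{5p\,b_l}\sum_{m=1}^{5p}e^{\mathrm il\varphi_m}G(z_m\cdot x). \tag{16}$$

The weights sum to zero, so $f_l$ is a filter response for any choice of reference. Their Euclidean norm is at most $e^{2hp}$.

**Lemma 5.** There are signed measures $\mu_x$ on $(0,1]$, independent of $p$ and $l$, such that

$$f_l(x)=\int(r\zeta(x))^l\,d\mu_x(r)+O(e^{-cp}). \tag{17}$$

Uniformly in $x$, their total variation is at most $C$, $\mu_x(\{1\})\ge c$, and $|\mu_x|((1-\epsilon,1))\to0$ as $\epsilon\to0$.

*Proof.* At the two poles $f_l=\zeta=0$, and we take the unit mass at $1$. Elsewhere, define $s=s_\tau\ge h$ by $\cosh s=\cosh(h+\tau)/\cos\theta$. Then $\zeta=e^{h-s_0+\mathrm i\varphi}$, $ds/d\tau\ge\tanh h$, and

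$$\cosh(h+\tau)-\cos\theta\cos\varphi=\frac{\cosh(h+\tau)}{1+e^{-2s}}\,|1-e^{-s+\mathrm i\varphi}|^2.$$

For $l\ge0$, the $l$th Fourier coefficient in $\varphi$ of the power $-3/2$ of this expression is

$$b_le^{-ls}\sum_{j\ge0}\omega_j(\tau)\frac{b_{l+j}}{b_l},\qquad\omega_j(\tau)=\Big(\frac{1+e^{-2s}}{\cosh(h+\tau)}\Big)^{3/2}b_je^{-2js}.$$

Moreover,

$$\frac{b_{l+j}}{b_l}=\prod_{n=1}^j\Big(1+\frac1{2(l+n)}\Big)=\int r^l\,d\pi_j(r).$$

Here $\pi_j$ is the multiplicative convolution of $j$ measures on $(0,1]$, the $n$th of which is the unit mass at $1$ plus $\frac12r^{n-1}dr$. It has total mass $b_j$ and a unit atom at $1$.

Let $\pi_{j,\tau}$ be the image of $\pi_j$ under $r\mapsto e^{s_0-s_\tau}r$, and set

$$\mu_x=\int\sum_j\omega_j(\tau)\,\pi_{j,\tau}\,d\nu(\tau).$$

Its total variation is at most $C\sum_jb_j^2e^{-2jh}$. Only $\tau=0$ contributes to its atom at $1$, which is at least $(\cosh h)^{-3/2}$. The uniform limit follows by dominated convergence, using $\omega_j\le Cb_je^{-2jh}$ and $s_\tau-s_0\ge\tau\tanh h$.

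By (4), the Fourier coefficients $g_l=g_{-l}$ of $G(\cos\theta\cos\varphi)$ satisfy

$$g_l=b_le^{-ls_0}\int r^l\,d\mu_x+O(e^{-(h+\eta)l}),\qquad l\ge0.$$

The error term comes from $G_0(\cos\theta\cos\varphi)$, which is bounded and holomorphic for $|\mathrm{Im}\,\varphi|<h+\eta$.

Finally, (16) equals $e^{hl}b_l^{-1}\sum_ng_ne^{\mathrm in\varphi}$, summed over $n\equiv l\pmod{5p}$. The terms with $n\ne l$ have $|n|\ge3p$ and contribute $O(pe^{-hp})$. This proves (17). □

Next we combine two rings to isolate one point. Let them have unit normals $n_1,n_2$ and coordinates $\zeta=(\zeta_1,\zeta_2)$. For $r\in[0,1]^2$, write $r\zeta=(r_1\zeta_1,r_2\zeta_2)$ and $|1-r|=2-r_1-r_2$.

**Lemma 6.** There are an integer $K$ and a constant $d_0>0$ with the following property. Let $|n_1\times n_2|\ge1/2$, and let $x_0\in\mathbb S$ satisfy $|n_j\cdot x_0|\le d\le d_0$ for $j=1,2$. Let $D\ge1$ be an integer and $p=KD$. Then there is an entire function $q(\xi)=\sum_{\mathbf l}q_{\mathbf l}\xi_1^{l_1}\xi_2^{l_2}$ with $q(\zeta(x_0))=1$ such that

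$$|q(r\zeta(x))|\le Ce^{-D|1-r|}(1+D|x-x_0|)^{-4}\qquad(x\in\mathbb S,\ r\in[0,1]^2), \tag{18}$$

$$|q_{\mathbf l}|\le e^{Cpd^2},\qquad\sum_{\mathbf l\notin[p/2,2p]^2}|q_{\mathbf l}|\le Ce^{-p/10}. \tag{19}$$

*Proof. Step 1: coordinates.* The rings cross at a point $x_c$ within $Cd$ of $x_0$. Multiplying each $\zeta_j$ by a unimodular constant, we may assume that $\zeta(x_c)=(1,1)$. Let $\tilde\zeta$ be $\zeta$ composed with a rotation, through an angle $O(d)$, that takes $x_0$ to $x_c$. Then $\|\zeta-\tilde\zeta\|_{C^2}\le Cd$.

By (15), the projections of $x$ on the two ring planes are Lipschitz functions of $\zeta(x)$. Since the planes are transversal,

$$|x-x'|\le C|\zeta(x)-\zeta(x')|\qquad(x,x'\in\mathbb S), \tag{20}$$

and the same holds for $\tilde\zeta$.

Fix an orthonormal tangent basis at $x_0$. In it, the differential of $\tilde\zeta$ at $x_0$ is $\mathrm i$ times a real matrix with unit rows and determinant $\pm|n_1\times n_2|$. For small $d_0$, the differential $\Lambda$ of $\zeta$ at $x_0$ therefore has a bounded inverse with $\mathrm{Re}\,\Lambda^{-1}=O(d)$. Put

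$$u(\xi)=\Lambda^{-1}(\xi-\zeta(x_0)),\qquad\Delta=|x-x_0|^2+|1-r|.$$

At $x_0$, the map $u\circ\zeta$ vanishes and its differential is the identity. Together with (20), this gives

$$|\mathrm{Im}\,u(r\zeta(x))|\le C\Delta,\qquad|x-x_0|\le C\big(|u(r\zeta(x))|+|1-r|\big). \tag{21}$$

*Step 2: a peak at $x_0$.* Let $\psi(x,r)=\mathrm{Re}\sum_j(r_j\zeta_j(x)-\zeta_j(x_0))$, and define $\tilde\psi$ in the same way from $\tilde\zeta$. For scalars $|\xi|\le1$ and $0\le r\le1$,

$$1-\mathrm{Re}(r\xi)\ge\tfrac12(1-r)+\tfrac18|1-\xi|^2.$$

By (20), $\tilde\psi\le-2c_1\Delta$ for a constant $c_1>0$.

The difference $\psi-\tilde\psi$ has $C^2$ norm $O(d)$ and vanishes at $x=x_0$, $r=(1,1)$. Let $-y\in\mathbb R^2$ be its gradient in $x$ there, so that $|y|\le Cd$. Taylor's formula gives

$$\psi-\tilde\psi+y\cdot\mathrm{Re}\,u(r\zeta(x))=O(d\Delta).$$

Consequently, for small $d_0$, the affine function $\Psi(\xi)=\sum_j(\xi_j-\zeta_j(x_0))+y\cdot u(\xi)$ satisfies $\mathrm{Re}\,\Psi(r\zeta(x))\le-c_1\Delta$. Define

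$$q(\xi)=e^{p\Psi(\xi)}\prod_{j=1}^2\left(\frac{\sin Du_j(\xi)}{Du_j(\xi)}\right)^4.$$

For complex $t$ we have $|\sin t/t|\le e^{|\mathrm{Im}\,t|}\min(1,1/|t|)$. For large $K$, the first part of (21) thus gives

$$|q(r\zeta(x))|\le Ce^{-2D\Delta}\big(1+D|u(r\zeta(x))|\big)^{-4}.$$

The second part gives $1+D|x-x_0|\le C(1+D|u|)(1+D|1-r|)$. This proves (18).

*Step 3: the coefficients.* Let $|\xi_1|=|\xi_2|=1$ and $t=|\xi-(1,1)|$. Then $\sum_j\mathrm{Re}(\xi_j-1)=-t^2/2$. Also $1-\mathrm{Re}\,\zeta_j(x_0)=O(d^2)$, because $\mathrm{Re}\,\zeta_j$ attains its maximum at $x_c$.

Thus $\xi-\zeta(x_0)$ has size $O(t+d)$ and real part $O(t^2+d^2)$. Since $\mathrm{Re}\,\Lambda^{-1}=O(d)$, we get $\mathrm{Im}\,u(\xi)=O(t^2+d^2)$. For large $K$,

$$\log|q(\xi)|\le-\tfrac12pt^2+Cpd(t+d)+CD(t^2+d^2)\le Cpd^2.$$

Cauchy's estimate proves the first part of (19).

On the tori $|\xi_j|=\rho_j$ with $\rho_j\in\{\frac12,1,2\}$, we have $\log|q|\le p\sum_j(\rho_j-1)+C(pd+D)$. Therefore

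$$|q_{\mathbf l}|\le e^{C(pd+D)}\chi(l_1)\chi(l_2),\qquad\chi(l)=\min\{1,\ e^{-p/2}2^l,\ e^p2^{-l}\}.$$

The sum of $\chi$ is $O(p)$, and its sum outside $[p/2,2p]$ is $O(e^{-0.15p})$. Choosing $d_0$ and $K$ with $C(d_0+1/K)\le0.04$ proves the second part. □

*Proof of Theorem 1(ii).* Take $D=\lceil C_2\sqrt N\rceil$, with $C_2$ fixed below, and set

$$p=KD,\qquad R=\lfloor M/(15p)\rfloor,\qquad d=2/R.$$

The ring mesh $(R,p)$ has at most $M$ electrodes. We choose $C_0$ last, so that $d$ is as small as required and $\sigma\le e^{-2hp}$. Note that

$$pd^2\le CN^{3/2}/M^2. \tag{22}$$

Fix a voxel $x_i$. Relabel the coordinate axes $e_1,e_2,e_3$ so that $|x_i\cdot e_3|\ge1/\sqrt3$. The cross product of $e_1\times x_i$ and $e_2\times x_i$ has length $|x_i\cdot e_3|$. After normalization, each of these two vectors is within $d$ of a unit normal of a mesh ring. These two rings satisfy the hypotheses of Lemma 6 with $x_0=x_i$.

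Let $f^{(1)}_l$ and $f^{(2)}_l$ be their responses (16), and define

$$F_i(x)=\sum_{\mathbf l\in[p/2,2p]^2}q_{\mathbf l}\,f^{(1)}_{l_1}(x)f^{(2)}_{l_2}(x).$$

For small $d$, (17) and (19) give

$$F_i(x)=\iint q(r\zeta(x))\,d\mu^{(1)}_x(r_1)\,d\mu^{(2)}_x(r_2)+O(e^{-cp}).$$

At $x=x_i$, the atom at $r=(1,1)$ contributes at least a positive constant. By (18) and Lemma 5, the rest of the integral tends to zero uniformly as $D\to\infty$. At the other voxels, (18) and (2) give

$$\sum_{j\ne i}|F_i(x_j)|\le CN^2D^{-4}+CNe^{-cp}.$$

None of these constants depends on $C_2$. We can thus fix $C_2$ so that, for some $c_2>0$ and all $i$,

$$|F_i(x_i)|\ge2c_2,\qquad\sum_{j\ne i}|F_i(x_j)|\le c_2. \tag{23}$$

Let $\Sigma$ be the true covariance. The responses (16) are bounded by (17), so each of their filters $\mathbf w$ satisfies

$$\mathbf w^H\Sigma\mathbf w=\sum_j\gamma_j|f_l(x_j)|^2+\beta\|f_l\|_2^2+\sigma^2|\mathbf w|^2\le CN.$$

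Suppose that $v\in\mathbb R^N$ satisfies $-\varepsilon\Sigma\preceq\mathbf A\,\mathrm{diag}(v)\mathbf A^T\preceq\varepsilon\Sigma$. Then

$$\Big|\sum_jv_jf^{(1)}_{l_1}(x_j)f^{(2)}_{l_2}(x_j)\Big|\le CN\varepsilon .$$

Choose $i$ with $|v_i|=\|v\|_\infty$. By (23) and (19),

$$c_2\|v\|_\infty\le\Big|\sum_jv_jF_i(x_j)\Big|\le Cp^2e^{Cpd^2}N\varepsilon.$$

Using (22), we obtain

$$\|v\|_\infty\le Q\varepsilon,\qquad Q=CN^2\exp(CN^{3/2}/M^2)\ge1. \tag{24}$$

For Gaussian snapshots, $\mathbb E\|\Xi\|_F^2\le M^2/L$. By Markov's inequality, $\|\Xi\|_F\le1/(8Q)$ except with probability at most $64Q^2M^2/L$. On that event, Lemma 2 and (24), applied to $v=\gamma^*-\gamma$, give $\|\gamma^*-\gamma\|_\infty\le1/4$ at every stationary point. This proves (8).

Stationary points exist: (24) shows that no column of $\mathbf A$ vanishes, so (5) is coercive. □

### E. Remarks

*The rank condition.* Taking $\varepsilon=0$ in (24) shows that the matrices $\mathbf a(x_i)\mathbf a(x_i)^T$ are linearly independent. The rank condition of [1] therefore holds for physical lead fields with $N\asymp M^2$. In that range, however, (7) requires $L\ge c\beta^2e^{cM}$.

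*Electrode placement.* Suppose that $L$ and $1/\beta$ are polynomial in $M$. By Theorem 2, evenly spread electrodes resolve only $O(M)$ voxels. A superlinear gain from uncorrelatedness thus requires an uneven montage, such as the ring mesh.

*Sensor noise.* The assumption on $\sigma$ in Theorem 1(ii) is strong, but an assumption of this form is unavoidable. For $0<\sigma\le1$, Lemma 4 applies to any placement with $\delta=\delta_0$ and $B=CM/\sigma^2$. It gives

$$L\ge c\,\sigma^4M^{-3}N^{-2}e^{c\sqrt N}.$$

Sensor noise and electrode count are therefore separate limits on resolution, and (7) persists with perfect sensors.

*Background activity.* The sufficient condition is uniform in $\beta$. The necessary condition keeps its exponent even when $\beta$ is as small as $\exp(-c'N^{3/2}/M^2)$, for a small constant $c'$.

The background can also be replaced by $M-1$ additional unit-power dipoles at known cortical points $y_j$. Choose them to maximize $|\det(\mathbf a(y_1),\dots,\mathbf a(y_{M-1}))|$. Cramer's rule gives $\|f_{\mathbf w}\|_2^2\le M\sum_jf_{\mathbf w}(y_j)^2$, so (7) holds for these noiseless data with $1/M$ in place of $\beta$. We do not claim (7) when there is no noise and all activity is confined to the grid.

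## IV. Conclusion

We determined the tradeoff between electrodes, voxels and snapshots for uncorrelated radial sources in the concentric-sphere EEG model. With weak background activity and negligible sensor noise, order $N^{3/4}/\sqrt{\log L}$ electrodes are necessary for any method, and they are sufficient for M-SBL on a mesh of rings. EEG in this model can thus localize polynomially more sources than sensors, with exponent $4/3$ in place of $2$. The constants have not been optimized, so the results give scaling laws and no numerical electrode count. Their extension to nonspherical heads and to a folded cortex remains open.
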